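# Local Practical Stabilization of 2×2 Balance Laws with a Genuinely Nonlinear Family using Delayed or Sampled Backstepping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $2\times2$ system of balance laws with speeds of opposite signs, controlled at one end and reflecting at the other. The feedback reaches the actuator with a lag of at most $h$, caused by delay, sampling or averaging. When the reflections are strong, arbitrarily small delays are known to destabilize the linearized loop. We prove that this instability stops at amplitude $O(h)$ if one characteristic family is genuinely nonlinear and the other is genuinely nonlinear or linearly degenerate. The result covers the backstepping law and every law, made of a collocated term and an integral term, that exponentially stabilizes the linearization. For small $h$, data of bounded variation and sufficiently small amplitude $a_0$ give rise to a global entropy solution with $\|z(\cdot,t)\|_\infty\le c(e^{-\lambda t}a_0+h)$. The sources, the reflections and the total variation need not be small. If the product of the reflection coefficients exceeds one in modulus, no controller with sampling period $h$ can improve the order $h$, and the estimate fails for a linear plant. Uniqueness of the entropy solution is not addressed.

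## 1. Introduction

This paper deals with boundary feedback for quasilinear $2\times2$ hyperbolic systems when the feedback is not applied instantaneously. Such systems describe open channels, gas pipelines and road traffic. Coron, Vazquez, Krstic and Bastin [8] showed that a backstepping law acting at one end stabilizes them locally in $H^2$, however large the source terms are. The design was extended to $n\times n$ systems in [16], and a predictive design for Lipschitz solutions is given in [24].

A physical actuator reflects waves, and the law of [8] must cancel this reflection as it occurs. Let $\rho$ and $q$ be the reflection coefficients at the controlled and uncontrolled ends. For the linear system with constant speeds, Auriol, Aarsnes, Martin and Di Meglio [2] proved that the law has no delay margin if $|\rho q|>1/2$. If $|\rho q|>1$, no linear time-invariant controller has one. This is the phenomenon of Datko, Lagnese and Polis [10], in the general form of [20]. The first condition is met in ordinary situations: a horizontal frictionless channel with the discharge prescribed at both ends has $\rho q=1$. Robustness has been sought by retaining part of the reflection [2], by filtering [21] and by adding viscosity [3]. Sampled backstepping is justified in [17] for a scalar linear equation.

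Other authors have studied feedback for solutions with shocks. Small $BV$ solutions of $2\times2$ conservation laws are treated in [6, 7], and bounded solutions of scalar laws coupled at the boundary in [4]. These works assume dissipative boundary conditions. That assumption fails for the delayed loops above.

We show that the linear theory misjudges the effect of a lag on the nonlinear plant. Assume that $q\ne0$, that one family is genuinely nonlinear, and that the other is genuinely nonlinear or linearly degenerate. Then, for data of bounded variation and small amplitude, a small lag $h$ leaves a residual of amplitude $O(h)$, for any $\rho$ and any source. The controller is not modified and does not know the lag. We also show that the order $h$ is optimal when $|\rho q|>1$.

The mechanism is that a signal which has crossed the domain in a genuinely nonlinear family obeys a one-sided Lipschitz bound, however rough it was on entry. A lag $h$ therefore changes it by only $O(h)$ on average. One-sided bounds go back to Oleinik [23] and to Glimm and Lax [14]; see also [5, Ch. 10] and [15]. The limitation of self-excited oscillations by shocks is known from formal asymptotics in acoustics [22]. Here the backstepping transformation removes the source terms along the nonlinear characteristics. This gives a one-sided bound whose leading constant is independent of the total variation, and lets us close the loop without dissipativity. We also use Glimm's interaction functional [13], Kruzhkov's entropies [18], and a variant of front tracking [11] in which jumps are superposed linearly within a time step, as in [19]. The scaling is that of weakly nonlinear geometric optics [12].

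Section 2 sets up the problem, and Section 3 recalls the linear design. The two theorems are stated in Section 4 and proved in Sections 5 and 6. Section 7 lists open questions. The appendices construct the solutions and prove the estimates along characteristics.

## 2. Problem statement

Consider
$$z_t+F(z,x)_x=g(z,x),\qquad x\in(0,1),\ t>0,\tag{2.1}$$
where $z\in\mathbb R^2$, the maps $F,g$ are smooth, and $F(0,x)=g(0,x)=0$. The deviation from a smooth steady state of a balance law satisfies an equation of this form.

We assume that $F_z(0,x)$ has eigenvalues $\Lambda_1=\epsilon_1(x)>0$ and $\Lambda_2=-\epsilon_2(x)<0$. Multiplying $z$ by a smooth invertible matrix depending on $x$ preserves the form (2.1) and its weak solutions. We may therefore assume that the linearization is
$$z_t+\Lambda(x)z_x=H(x)z,\qquad \Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2),\quad H_{11}=H_{22}=0.\tag{2.2}$$
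The boundary conditions are
$$z_1(0,t)=G_0(z_2(0,t)),\qquad z_2(1,t)=G_1(z_1(1,t),U(t)).\tag{2.3}$$
Here $G_0,G_1$ are smooth, with $G_0(y)=qy+O(y^2)$ and $G_1(y,U)=\rho y+U+O(y^2+U^2)$. States and inputs take values in a fixed small neighborhood of the origin.

Let $\lambda_i$ and $r_i$ be the eigenvalues and eigenvectors of $F_z$. Family $i$ is *genuinely nonlinear* if $\nabla_z\lambda_i\cdot r_i\neq0$ at $z=0$ for every $x$. It is *linearly degenerate* if $\nabla_z\lambda_i\cdot r_i\equiv0$. Our structural assumption is:

**(H)** $q\ne0$, one family is genuinely nonlinear, and the other is genuinely nonlinear or linearly degenerate.

The controller computes
$$u(t)=k_0z_1(1,t)+\int_0^1k(x)\cdot z(x,t)\,dx,\qquad k_0\in\mathbb R,\quad k\in C^1([0,1];\mathbb R^2),\tag{2.4}$$
and the actuator receives
$$U(t)=(Su)(t)=\int_\Omega u(\tau_\omega(t))\,d\mu(\omega).\tag{2.5}$$
We call $S$ an *implementation with lag $h\in[0,1/2]$ and gain $m_0$* if:

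- $\mu$ is a signed measure with $\mu(\Omega)=1$ and $|\mu|(\Omega)\le m_0$;
- $\tau_\omega(t)$ is jointly measurable and nondecreasing in $t$, with $t-h\le\tau_\omega(t)\le t$;
- every level set of $(t,\omega)\mapsto\tau_\omega(t)$ is null for $dt\otimes|\mu|$.

By the last condition, changing $u$ on a countable set changes $Su$ only on a null set.

*Remark 1.* The definition includes constant delays, variable delays $h(t)$ with $t-h(t)$ strictly increasing, and moving averages. It also includes sample-and-hold, periodic or not, when each sample is an average over an arbitrarily short aperture. In that case $\tau_\omega(t)=t_n-\omega$ on $[t_n,t_{n+1})$.

The data are $z_0=z(\cdot,0)$ and the values $u_0$ of $u$ on $[-h,0]$. An *entropy solution* is a distributional solution $z\in C([0,\infty);L^1)\cap L^\infty_{\rm loc}([0,\infty);BV)$ of (2.1) with two further properties. Its jumps satisfy the Lax inequalities almost everywhere on the jump set. Its boundary traces have locally bounded variation and satisfy (2.3) for almost every $t$. No compatibility conditions are imposed.

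## 3. Stabilization of the linearized system

### 3.1. Backstepping transformation and target system

Let $q\neq0$. By [8, Section 3 and Theorems A.1–A.2], there is a smooth matrix kernel $K$ on $\{0\le\xi\le x\le1\}$ such that
$$\begin{gathered}\Lambda(x)K_x+(K\Lambda(\xi))_\xi+KH(\xi)=0,\\ \Lambda(x)K(x,x)-K(x,x)\Lambda(x)=H(x),\qquad K(x,0)\Lambda(0)(q,1)^T=0.\end{gathered}\tag{3.1}$$
Define
$$p(x,t)=\int_0^xK(x,\xi)z(\xi,t)\,d\xi.\tag{3.2}$$
The *ideal linear loop* is (2.2) with $z_1(0,t)=qz_2(0,t)$ and $z_2(1,t)=\rho z_1(1,t)+u(t)$. The invertible Volterra transformation $\gamma=z-p$ maps it to
$$\gamma_t+\Lambda\gamma_x=0,\qquad\gamma_1(0,t)=q\gamma_2(0,t),\qquad\gamma_2(1,t)=\tilde\rho\gamma_1(1,t)+\ell(t),\tag{3.3}$$
where $\tilde\rho=\rho+k_0$ and
$$\ell(t)=\int_0^1k\cdot z\,dx+\tilde\rho\,p_1(1,t)-p_2(1,t)=:\int_0^1\tilde k\cdot z\,dx.\tag{3.4}$$
The travel times are
$$\phi_1(x)=\int_0^x\frac{d\xi}{\epsilon_1},\qquad\phi_2(x)=\int_x^1\frac{d\xi}{\epsilon_2},\qquad t_F=\phi_1(1)+\phi_2(0).$$

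### 3.2. Control laws

We call (2.4) *stabilizing* if the ideal linear loop is exponentially stable in $L^2$. The backstepping law
$$u(t)=-\rho z_1(1,t)+p_2(1,t)\tag{3.5}$$
gives $\tilde\rho=0$ and $\ell=0$. The solutions of (3.3) then vanish after time $t_F$, so this law is always stabilizing.

**Lemma 3.1.** *If (2.4) is stabilizing, then $|\tilde\rho q|<1$.*

*Proof.* Suppose $\tilde\rho\ne0$. The functions $\gamma_2=e^{\zeta(t-\phi_2(x))}$ and $\gamma_1=qe^{\zeta(t-\phi_2(0)-\phi_1(x))}$ solve (3.3) exactly when
$$1=\tilde\rho qe^{-\zeta t_F}+\int_0^{t_F}n(r)e^{-\zeta r}dr,$$
where $n$ is a bounded function obtained by writing $\ell$ in terms of $\gamma$. The integral tends to zero at infinity in vertical strips. By Rouché's theorem there are roots whose real parts tend to $t_F^{-1}\ln|\tilde\rho q|$. This number must therefore be negative. ∎

## 4. Application of the delayed or sampled controller to the nonlinear system

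Write $a_0=\|z_0\|_\infty+\sup|u_0|$, and let $TV$ denote total variation.

**Theorem 4.1.** *Assume (H), let (2.4) be stabilizing, and let $m_0\ge1$. There is $\lambda>0$ such that, for every $M>0$, there are $\delta,c>0$ with the following property. Let $S$ be an implementation with lag $h\le\delta$ and gain $m_0$, and let*
$$a_0\le\delta,\qquad TV(z_0)+TV(u_0)\le M.$$
*Then the closed loop (2.1), (2.3)–(2.5) has a global entropy solution satisfying*
$$\|z(\cdot,t)\|_\infty\le c\,(e^{-\lambda t}a_0+h),\qquad t\ge0.\tag{4.1}$$
*For the backstepping law (3.5), any $\lambda>0$ can be prescribed, with $\delta$ and $c$ depending on it.*

The second theorem applies to every sampled input, including one chosen with full knowledge of the data. It does not use (H).

**Theorem 4.2.** *Assume $|\rho q|>1$. There are $h_0,c_0,M_0>0$ such that, for $0<h\le h_0$ and $h\le r\le1$, there is $z_0\in C_c^\infty(0,1)$ with*
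$$\|z_0\|_\infty\le r^2h,\qquad TV(z_0)\le M_0$$
*and the following property. Every global entropy solution of (2.1), (2.3) that starts from $z_0$, with $U$ constant on each interval $[nh,(n+1)h)$, satisfies*
$$\sup_{t\ge0}\|z(\cdot,t)\|_\infty\ge c_0\,rh.$$
*If $F,g,G_0,G_1$ are linear in the state and the input, the supremum is at least $c_0r^2$.*

Fixing $r$ small shows that no sampled controller achieves (4.1) with $o(h)$ in place of $h$. Taking $r=1$ shows that, for a linear plant, data of size $h$ grow to size one. Genuine nonlinearity therefore cannot be omitted from Theorem 4.1.

*Remark 2.* The residual in (4.1) can persist for all time. Let $z_2=v+v^2/2$ and consider
$$z_{1,t}+z_{1,x}=0,\quad z_{2,t}-v_x=0,\quad z_1(0,t)=v(0,t),\quad v(1,t)=z_1(1,t)+U(t).$$
The delayed backstepping law is $U(t)=-z_1(1,t-h)$. Let $1/h$ be an integer, and let $\Sigma$ be the $2h$-periodic function with $\Sigma(t)=t$ on $(-h,h)$. In the variables $y=1-x$ and $\xi=t-y$, the second equation is $v_y+(v^2/2)_\xi=0$. Hence
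$$v=\max\{-h,\min\{h,\Sigma(\xi)/y\}\},\qquad z_1=\Sigma(t-1-x)$$
is a periodic entropy solution of the closed loop. Its amplitude is of order $h$, and its total variation is bounded independently of $h$.

## 5. Proof of Theorem 4.1

### 5.1. Preliminary definitions

Throughout, $\{i,j\}=\{1,2\}$. Introduce Riemann invariants $w$ by $z=Z(w,x)=w+O(|w|^2)$. For smooth solutions, (2.1) becomes
$$\partial_tw_i+\lambda_i(w,x)\partial_xw_i=s_i(w,x),\qquad s=Hw+O(|w|^2).$$
Let $\kappa_i(x)=\partial_{w_i}\lambda_i(0,x)$. We choose signs so that $\kappa_i>0$ in a genuinely nonlinear family. The $i$-th Hugoniot curve from a left state $w$ and its speed have the form [9, Ch. 8]
$$w+\sigma e_i+\sigma^3\psi_i(w,\sigma,x)e_j,\qquad\bar\lambda_i(w,\sigma,x)=\lambda_i(w+\tfrac\sigma2e_i,x)+O(\sigma^2),\tag{5.1}$$
with $\psi_i,\bar\lambda_i$ smooth. In a genuinely nonlinear family the admissible jumps are those with $\sigma<0$. In a linearly degenerate family, $\psi_i=0$ and $\bar\lambda_i=\lambda_i$.

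Let $F_{NL}$ and $g_{NL}$ be $F$ and $g$ minus their linear parts. Integration by parts and (3.1) give, for weak solutions,
$$p_t+\Lambda p_x=Hz+R,\qquad p_x=K(x,x)z+\int_0^xK_xz\,d\xi,\tag{5.2}$$
where
$$R=K(x,0)\big[\Lambda(0)e_1(G_0(z_2)-qz_2)+F_{NL}\big]_{\xi=0}-K(x,x)F_{NL}+\int_0^x(K_\xi F_{NL}+Kg_{NL})\,d\xi.$$
Thus $R$ is quadratic and contains no derivative of $z$. From now on,
$$\gamma=w-p.$$
For smooth solutions, the derivative of $\gamma_i$ along an $i$-characteristic is
$$Q_i=s_i-(Hz+R)_i-(\lambda_i-\Lambda_i)\partial_xp_i,\tag{5.3}$$
which is also quadratic and free of derivatives of $z$.

We first work on a fixed interval $[0,T]$. Constants $C_0$ depend only on the plant, the feedback and $m_0$. Constants $C$ may also depend on $M$, $T$ and a parameter $\eta$ introduced below. The threshold $\delta$ is reduced whenever necessary, depending on the constants $C$.

The following proposition is proved in Appendix A.

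**Proposition 5.1.** *If $a_0\le\delta$, there are piecewise constant functions $w^\Delta$ on $[0,1]\times[0,T]$, indexed by a sequence $\Delta\to0$, with these properties.*

1. *Their total variation on every horizontal or vertical segment is at most $C$.*
2. *The functions $z^\Delta=Z(w^\Delta,x)$ converge in $L^1$ on these segments, uniformly with respect to the segment, to an entropy solution $z$ of the closed loop on $[0,T]$.*
3. *Set $A(I)=\limsup_{\Delta\to0}\sup_{[0,1]\times I}|w^\Delta|$ for $I\subset[0,T]$. Then*
$$A([0,1])\le C_0a_0,\qquad A([t,t+1])\le C_0A([t-1,t]).\tag{5.4}$$

Fix $t_0\in[0,T]$ and a number $a$ with
$$A([t_0,T])<a,\qquad h\le a\le C\delta.$$
A statement holds *eventually* if it holds at all times, or on all intervals, in $[t_0+T_1,T]$. Here $T_1$ must be independent of $M,T,t_0,a,S$ and the data.

By (5.2), $p$ and its Lipschitz constant are at most $C_0a$ for $t\ge t_0$. By (2.1), the same is true of $\int k\cdot z\,dx$ and of $\ell$. Define $p^\Delta$ and $\gamma^\Delta$ from $w^\Delta$ by the same formulas. Then $p^\Delta\to p$ uniformly.

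The approximations may carry small oscillations that vanish in the limit. To ignore them, we set, for a sequence of functions on an interval $J$,
$$\|f^\Delta\|_J=\limsup_{\Delta\to0}\sup_J|f^\Delta|,$$
$$\operatorname{Var}_Jf^\Delta=\sup_N\ \limsup_{\Delta\to0}\ \sup_{t_1\le\dots\le t_N\text{ in }J}\ \sum_l|f^\Delta(t_{l+1})-f^\Delta(t_l)|.$$
The quantity $\operatorname{Var}$ is subadditive and bounds the variation of an $L^1$ limit. It is unchanged by uniformly vanishing perturbations and by filling in jumps monotonically. It does not increase under nondecreasing changes of time.

A sequence is *negligible* if its norm is at most $Ca^2$ and its $\operatorname{Var}$ is at most $Ca$. The subscripts "in" and "out" denote traces at the ends where a family enters and leaves the domain. For family $i$, let
$$J_x=\big(J-\phi_i(x)+[-C_0a,C_0a]\big)\cap[0,T].$$
Finally, $\underline t$ denotes the largest multiple of $\Delta$ not exceeding $t$.

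The next proposition, proved in Appendix B, is the nonlinear counterpart of (3.3).

**Proposition 5.2.** *The following statements hold eventually.*

*(i) For each family $i$,*
$$\Big\|\sup_x|\gamma_i^\Delta(x,\cdot)|\Big\|_{[t_1,t_2]}\le\|\gamma^\Delta_{i,\rm in}\|_{[t_1-t_F-1,\,t_2]}+Ca^2,$$
$$\operatorname{Var}_J\gamma_i^\Delta(x,\cdot)\le\operatorname{Var}_{J_x}\gamma^\Delta_{i,\rm in}+Ca.$$

*(ii) Up to negligible sequences,*
$$\gamma^\Delta_{1,\rm in}(t)=q\gamma^\Delta_{2,\rm out}(\underline t+),\qquad\gamma^\Delta_{2,\rm in}(t)=\rho\gamma^\Delta_{1,\rm out}(\underline t+)+k_0(S\gamma^\Delta_{1,\rm out})(\underline t)+\ell(t).$$

*(iii) If family $i$ is genuinely nonlinear, then*
$$\operatorname{Var}_J\gamma^\Delta_{i,\rm out}\le C_0|J|+Ca.\tag{5.5}$$
*Moreover, there is $\alpha\ne0$, depending only on the plant, such that uniformly for $0\le t'-t\le a$,*
$$\alpha\big(\gamma^\Delta_{i,\rm out}(t')-\gamma^\Delta_{i,\rm out}(t)\big)\ge-(t'-t)-Ca^2-o(1).\tag{5.6}$$

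We fix a genuinely nonlinear family $i_*$.

### 5.2. Analyzing the total variation

Let $d=Su-u$ be the implementation error.

**Lemma 5.3.** *Eventually, for every $x\in[0,1]$,*
$$TV(z(x,\cdot);J)+TV(u;J)\le C_0|J|+Ca,\qquad\int_J|d|\,dt\le Ch(|J|+a).\tag{5.7}$$

*Proof.* Start from (5.5) and go once around the loop, applying parts (ii) and (i) of Proposition 5.2 alternately. Each step multiplies $\operatorname{Var}$ by at most $C_0$, lengthens the interval by at most $C_0a$, and adds at most $Ca$. For the term containing $S$, this uses $h\le a$ and the monotonicity of $\tau_\omega$. The bound (5.5) follows for both components of $\gamma^\Delta$ at every $x$.

Passing to the limit and adding the Lipschitz terms gives the first inequality. The second follows by integrating $|d(t)|\le m_0TV(u;[t-h,t])$. ∎

Since $F_z$ is invertible, (2.1) also gives the inequality of measures
$$|D_xz|\le C_0(|D_tz|+a\,dx\,dt).\tag{5.8}$$

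### 5.3. Analyzing the $L^1$ norm on short intervals

The error $d$ can be as large as $a$ just after a shock reaches the sensor. By (5.7), however, its mean over an interval of length $a$ is $O(h)$. We now show that such means are transported.

**Lemma 5.4.** *Eventually, for each $i$ and $x$,*
$$\int_J|\gamma_i(x,t)|\,dt\le(1+C_0a)\int_{J_x}|\gamma_{i,\rm in}|\,dt+Ca^2(|J|+a).$$

*Proof.* Write $\gamma$ for $\gamma_i$, and expand $\lambda_i=\Lambda_i+\kappa w_i+\hat\kappa w_j+O(|w|^2)$, where $\kappa=\kappa_i\ge0$. Set
$$\nu=\frac{\hat\kappa}{\Lambda_j-\Lambda_i},\quad P=\frac{1+\nu w_j}{\epsilon_i},\quad\mathcal E=P|\gamma|,\quad v=\Lambda_i+\kappa\Big(p_i+\frac\gamma2\Big)+\hat\kappa w_j.$$
We claim that
$$\mathcal E_t+(v\mathcal E)_x\le Ca^2\,(dx\,dt+|Dw|).\tag{5.9}$$

By the $BV$ chain rule [1, Section 3.10], the diffuse part of $Dw$ satisfies the same equations as the derivative of a smooth solution. The diffuse part of the left side of (5.9) is
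$$P\operatorname{sgn}\gamma\,\Big[\gamma_t+\big(v+\tfrac\kappa2\gamma\big)\gamma_x\Big]+|\gamma|\,\Big[P_t+vP_x+P\big(\Lambda_i'+\hat\kappa\,\partial_xw_j+O(a)\big)\Big].$$
Since $v+\kappa\gamma/2=\lambda_i+O(a^2)$, the first bracket is $Q_i+O(a^2)\gamma_x$. Using the equation for $w_j$, the second bracket is
$$(\Lambda_i/\epsilon_i)'+\epsilon_i^{-1}\big(\nu(\Lambda_i-\Lambda_j)+\hat\kappa\big)\partial_xw_j+O(a)(1+|Dw|).$$
Its first two terms vanish. This proves (5.9) for the diffuse part.

A jump of strength $\sigma$ and speed $\dot x$ contributes $[(v-\dot x)\mathcal E]$. At a $j$-jump, (5.1) gives $[\gamma]=O(|\sigma|^3)$ and $\dot x=\Lambda_j+O(a)$. The contribution is therefore
$$\epsilon_i^{-1}|\gamma|\,\sigma\big(\nu(\Lambda_i-\Lambda_j)+\hat\kappa\big)+O(a^2|\sigma|)=O(a^2|\sigma|).$$
At an $i$-jump, $[w_j]=O(|\sigma|^3)$. Moreover $v^\pm-\dot x=-\kappa\gamma^\mp/2+O(a^2)$, and the two remainders differ by $O(|\sigma|^3)$. The contribution is
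$$\tfrac12P\kappa\big(\gamma^+|\gamma^-|-\gamma^-|\gamma^+|\big)+O(a^2|\sigma|).$$
The first term is nonpositive, because $\gamma^+<\gamma^-$ when $\kappa>0$. This proves (5.9).

Integrate (5.9) between the inflow end and $x$, over the region whose section at abscissa $y$ is
$$J+(\phi_i(x)-\phi_i(y))\,[-1-C_0a,\,-1+C_0a].$$
Since $v=\Lambda_i+O(a)$, the flux through the two slanted sides is outward if $C_0$ is large. On the vertical sides, $|v\mathcal E|=(1+O(a))|\gamma|$. By (5.7) and (5.8), the integral of the right side is at most $Ca^2(|J|+a)$. ∎

**Lemma 5.5.** *For every $\eta>0$ one has eventually $|\ell|\le\eta a+C(a^2+h)$, with $T_1$ depending on $\eta$.*

*Proof.* Let $\mathcal A$ generate the ideal linear loop in $L^2$. Its adjoint is
$$\mathcal A^*y=(\Lambda y)'+H^Ty+\epsilon_2(1)y_2(1)k,$$
defined on the functions $y\in H^1$ with $\epsilon_1y_1=\tilde\rho\epsilon_2y_2$ at $x=1$ and $\epsilon_2y_2=q\epsilon_1y_1$ at $x=0$. Choose $y$ in this domain, and then $T_2$, so that
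$$\|\tilde k-y\|_{L^2}+\|e^{T_2\mathcal A^*}y\|_{L^2}\le\eta/C_0.$$
Test (2.1) on $[t-T_2,t]$ with $e^{(t-\cdot)\mathcal A^*}y$, which is bounded in $H^1$. The linear terms cancel. What remains is bounded by $C(a^2+|d|)$, so
$$\big|\langle z(t),y\rangle-\langle z(t-T_2),e^{T_2\mathcal A^*}y\rangle\big|\le C\int_{t-T_2}^t(a^2+|d|)\le C(a^2+h).$$
The conclusion follows from (3.4). ∎

**Proposition 5.6.** *For every $\eta>0$ one has eventually, on intervals of length $a$,*
$$\int_J|\gamma_{i_*,\rm out}|\,dt\le C_0\eta a^2+Ca(a^2+h).\tag{5.10}$$
*For the law (3.5), $T_1$ does not depend on $\eta$.*

*Proof.* The boundary conditions read
$$\gamma_{1,\rm in}=q\gamma_{2,\rm out}+O(a^2),\qquad\gamma_{2,\rm in}=\tilde\rho\gamma_{1,\rm out}+\ell+d+O(a^2).$$
Put $Y(J)=\int_J|\gamma_{2,\rm in}|$ and $\vartheta=(1+|\tilde\rho q|)/2$. By Lemma 3.1, $\vartheta<1$. For $|J|\ge a$, Lemmas 5.3–5.5 give
$$Y(J)\le\vartheta Y(J')+|J|\big(\eta a+C(a^2+h)\big),$$
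where $J'$ is $J-t_F$ lengthened by at most $C_0a$. Iterate $n$ times, starting with $|J|\le C_0a$ and ending with the bound $|\gamma|\le C_0a$. Since $\sum_l\vartheta^l(1+l)\le C_0$,
$$Y(J)\le C_0\vartheta^n(1+n)a^2+C_0\eta a^2+Ca(a^2+h).$$
Choose $n$ with $\vartheta^n(1+n)\le\eta$. At most two more applications of Lemma 5.4 give (5.10).

For (3.5) we have $\tilde\rho=0$ and $\ell=0$, so neither the iteration nor Lemma 5.5 is needed. ∎

### 5.4. Analyzing the amplitude

**Proposition 5.7.** *For every $\eta\in(0,1/2]$ there is $T_1$, independent of $M$ and $T$, with the following property. If $\delta$ is small enough and $t_0+T_1\le T$, then*
$$A([t_0+T_1,T])\le\eta\,A([t_0,T])+Ch.\tag{5.11}$$
*For the law (3.5), $T_1$ does not depend on $\eta$.*

*Proof.* Apply the preceding results with a parameter $\eta'\le1$. Let
$$b=\|\gamma^\Delta_{i_*,\rm out}\|_{[t_0+T_1,T-1]}\le C_0a,$$
and choose times at which $|\gamma^\Delta_{i_*,\rm out}|$ tends to $b$ along a subsequence. Apply (5.6) forward from these times if $\alpha\gamma^\Delta_{i_*,\rm out}$ is positive there, and backward otherwise. We obtain $|\gamma^\Delta_{i_*,\rm out}|\ge b/2-Ca^2$ on an adjacent interval of length $\min\{a,|\alpha|b/4\}\ge b/C_0$.

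The traces converge in $L^1$, so (5.10) gives
$$b\,(b-Ca^2)\le C_0\eta'a^2+Ca(a^2+h).$$
Hence
$$b\le C_0\sqrt{\eta'}\,a+C\big(a^{3/2}+\sqrt{ah}\big).\tag{5.12}$$

Go once around the loop with Proposition 5.2(i)–(ii) and Lemma 5.5. After increasing $T_1$, the bound (5.12) holds for both components of $\gamma^\Delta$, uniformly in $x$, up to time $T-1$. It then holds for $w^\Delta$, by Gronwall's inequality in
$$w^\Delta=\gamma^\Delta+\int_0^xKz^\Delta d\xi.$$
Increase $T_1$ by $2$ and use (5.4) to extend the bound to $[T-1,T]$.

Choose $\eta'$ so that $C_0\sqrt{\eta'}\le\eta/3$. For small $\delta$ we have $Ca^{3/2}\le\eta a/3$, and Young's inequality gives $C\sqrt{ah}\le\eta a/3+Ch$. Letting $a$ decrease to $A([t_0,T])+h$ yields (5.11). ∎

### 5.5. Proof of practical stability

Take $T=nT_1+2$, with $T_1$ large enough for Lemma 5.3 as well. By (5.4), $A([0,T_1])\le C_1a_0$, where $C_1$ depends on $T_1$ but not on $n$ or $M$. Then (5.11) gives
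$$A([0,T])\le\max\{C_1a_0,\ \tfrac12A([0,T])+Ch\}.$$
It follows that
$$A([0,T])\le C_1a_0+Ch,\qquad A([T-2,T])\le\eta^nC_1a_0+Ch.\tag{5.13}$$

By (5.7) and (5.8), there is a time $T'\in[T-1,T]$ such that
$$TV(z(\cdot,T'))+TV(u;[T'-h,T'])\le C_0+Ca\le C_0+1=:M_*.$$
The number $M_*$ does not depend on $M$, so we may assume from the start that $M\ge M_*$. The data at time $T'$ then satisfy the original bound on the total variation. Their amplitude is
$$a_1\le C_0C_1\eta^na_0+Ch.$$

For a general stabilizing law, take $\eta=1/2$, choose $n$ so that $C_0C_1\eta^n\le1/2$, and put $\lambda=(\ln2)/T$. For (3.5) and a prescribed $\lambda$, take $n=1$ and choose $\eta$ so that $C_0C_1\eta\le\min\{1/2,e^{-\lambda T}\}$.

The class of implementations is invariant under time shifts, so the construction can be restarted at $T'$. After a last reduction of $\delta$, it can be repeated indefinitely, and the successive amplitudes satisfy
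$$a_l\le e^{-\lambda lT}a_0+2Ch.$$
Each piece lasts between $T-1$ and $T$. Together the pieces form a global entropy solution, and (5.13) gives (4.1). ∎

## 6. Proof of Theorem 4.2

Here constants depend only on the plant. Choose $\zeta\in\mathbb C$ with
$$e^{\zeta t_F}=\rho q,\qquad|\operatorname{Im}\zeta-2\pi/h|\le\pi/t_F.$$
Its real part is positive and independent of $h$.

Consider a solution with a sampled input, and let $a=\sup_t\|z(\cdot,t)\|_\infty$. By (2.3), $|U|\le Ca$. By (5.2), $\hat\gamma=z-p$ satisfies
$$\hat\gamma_t+\Lambda\hat\gamma_x=-(F_{NL})_x+O(a^2).$$
Define
$$\Xi(t)=\int_0^1\Big(\frac{e^{\zeta(\phi_2(0)+\phi_1)}}{q\,\epsilon_1}\hat\gamma_1+\frac{e^{\zeta\phi_2}}{\epsilon_2}\hat\gamma_2\Big)dx.$$
Integration by parts and (2.3) give
$$\dot\Xi=\zeta\Xi+U+\big(\rho p_1(1,t)-p_2(1,t)\big)+O(a^2/h).$$

Multiply by $e^{-\zeta t}$ and integrate over $(0,\infty)$, noting that $\Xi$ is bounded. The term in parentheses is $O(a)$ and has Lipschitz constant $O(a)$, so it contributes $O(ah)$. Since $e^{-\zeta h}=1+O(h)$,
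$$\Big|\int_{nh}^{(n+1)h}e^{-\zeta t}dt\Big|\le Ch^2e^{-nh\operatorname{Re}\zeta}.$$
Thus $U$ also contributes $O(ah)$, and
$$|\Xi(0)|\le C\,(ah+a^2/h).\tag{6.1}$$

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$, and take
$$z_0=r^2h\,\varphi\,\cos(\phi_2\operatorname{Im}\zeta)\,e_2.$$
Its total variation is bounded independently of $h$ and $r$. Integrating the oscillatory terms by parts, including those containing $p$, gives
$$\Xi(0)=r^2h\Big(\frac12\int_0^1\frac{e^{\phi_2\operatorname{Re}\zeta}}{\epsilon_2}\,\varphi\,dx+O(h)\Big).$$
For small $h$, (6.1) therefore forces $a\ge c_0r^2$ or $a\ge c_0rh$. Since $r\ge h$, the second inequality holds in both cases. For a linear plant the term $a^2/h$ is absent, and $a\ge c_0r^2$. ∎

## 7. Concluding remarks

Under (H), and for data of bounded variation and small amplitude, backstepping tolerates small delays and sampling at the cost of a residual proportional to the lag. This remains true when the linearized loop is unstable, and the order of the residual is optimal when $|\rho q|>1$.

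As in [7], the estimate is proved for the solutions we construct. A uniqueness theorem for the closed loop would extend it to all entropy solutions. It would also be useful to treat $q=0$, and to remove the bound on the initial variation in the spirit of [14]. Systems with three or more equations need other ideas, because we use Riemann invariants and the cubic smallness in (5.1) throughout.

## Appendix A. Construction of solutions

We prove Proposition 5.1. In this appendix, $a$ is a small bound for all states of the approximation during the times under consideration.

### A.1. The scheme

Put $\chi_i(w,\sigma,x)=\min\{\sigma,0\}^3\,\psi_i(w,\sigma,x)$. An $i$-wave of strength $\sigma$ joins a left state $w$ to $w+\sigma e_i+\chi_ie_j$. In Riemann invariants, (2.3) becomes $w_1=\tilde G_0(w_2)$ and $w_2=\tilde G_1(w_1,U)$, with unchanged linear parts.

Let $1/\Delta$ be an integer, let $t_n=n\Delta$, and let $\underline x$ be the largest multiple of $\Delta$ not exceeding $x$. Start from a piecewise constant approximation of the initial Riemann invariants, with no larger amplitude or variation. At each time $t_n$, perform the following operations.

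1. If $n\ge1$, replace $w$ by $w+\Delta\,s(w,\underline x)$.
2. Resolve each interior jump into a $2$-wave followed by a $1$-wave.
3. Emit a $1$-wave at $x=0$ and a $2$-wave at $x=1$ so that the boundary conditions hold with input $U_n=(Su^\Delta)(t_n)$. Here $u^\Delta=u_0$ for $t\le0$. For $t>0$, it is the left-continuous function given by (2.4) with $z^\Delta$ in place of $z$.
4. In a genuinely nonlinear family, divide each wave of positive strength into a *fan* of waves of strength at most $\Delta^2$.

The resulting jumps are the *elementary fronts* of step $n$. Until $t_{n+1}$, an $i$-front with left state $w^-$ and strength $\sigma=[w_i]$ moves with speed $\bar\lambda_i(w^-,\sigma,\underline x)$. Fronts of different families cross and keep their jump vectors. Fronts of the same family merge and add their jump vectors. Fronts that reach the boundary leave. Any such event at time $t_{n+1}$ precedes operation 1.

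No front is created inside a step, and two fronts cross at most once. Each step therefore contains finitely many events.

### A.2. Estimates on single fronts

For an $i$-front, call $\beta=[w_j]$ its *lateral jump* and $\mathfrak d=\beta-\chi_i(w^-,\sigma,x)$ its *defect*. Its *mass* $m$ is the sum of the absolute strengths of the elementary fronts it contains. Its *cancelled mass* is $\mathfrak c=(m-|\sigma|)/2$.

Let $V_n$ be the total mass at $t_n+$. Two elementary fronts *approach* if one is a $1$-front to the left of a $2$-front, or if they belong to the same family and one has negative strength. Let $I_n=\sum|\sigma\sigma'|$ over the approaching pairs that meet during step $n$.

**Lemma A.1.** *During step $n$:*

*(a) Every front satisfies $|\beta|+|\mathfrak d|\le C_0a^2(|\sigma|+\mathfrak c)\le C_0a^2m$.*

*(b) In a genuinely nonlinear family, $\sigma\le\Delta^2+C_0a^2\mathfrak c$. In either family,*
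$$\dot x-\lambda_i(w^-,\underline x)\le C_0(\Delta^2+a^2\mathfrak c),\qquad\lambda_i(w^+,\underline x)-\dot x\le C_0(\Delta^2+a^2\mathfrak c).$$

*(c) At each time, $\sum|\mathfrak d|\le C_0a(\Delta V_n+I_n)$.*

*(d) At an interior point at time $t_{n+1}$, index the arriving fronts by their family, and mark the outgoing waves by primes. Let $\varepsilon$ be $\Delta$ times the total size of the arriving jumps, plus $\Delta^2$ if the point is a grid point. Then*
$$|\beta_j'-\beta_j|\le C_0\big(|\mathfrak d_j|+a^2|\mathfrak d_i|+a^2\varepsilon\big),\qquad|\sigma_i'-\sigma_i|\le|\beta_j'-\beta_j|+C_0\varepsilon.\tag{A.1}$$
*In particular, the total strength of an outgoing $i$-fan is at most*
$$C_0\big(\Delta^2+a^2\mathfrak c_i+|\mathfrak d_j|+\Delta m_j\big).\tag{A.2}$$

*Proof.* (a) Only elementary fronts of negative strength have a lateral jump. Their total mass in the front is at most $|\sigma|+\mathfrak c$. It equals $\mathfrak c$ if $\sigma\ge0$.

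(b) The first bound holds at birth, and $\mathfrak c$ is superadditive under merging. The bound therefore survives a merger in which one strength is nonpositive. If both strengths $\sigma,\tilde\sigma$ are positive, the left front must be the faster one. By (5.1) and $\kappa_i>0$, this forces
$$\sigma+\tilde\sigma\le C_0|\beta|\le C_0a^2\mathfrak c,$$
where $\beta$ and $\mathfrak c$ refer to the left front.

In a genuinely nonlinear family, both speed differences equal $\sigma(\kappa_i/2+O(a))+O(|\beta|)$. Their bounds follow from (a) and the bound on $\sigma$. In a linearly degenerate family, $\beta=0$ and both differences vanish.

(c) Consider an elementary front of strength $\sigma_l<0$ contained in a front with left state $w^-$. Its left state at birth differs from $w^-$ by at most $C_0\sum|\sigma_{l'}|$, summed over the elementary fronts it has met. Its lateral jump thus differs from $\chi_i(w^-,\sigma_l,x)$ by at most
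$$C_0a^2|\sigma_l|\Big(\Delta+\sum|\sigma_{l'}|\Big).$$
With $w^-$ and $x$ fixed,
$$|\chi_i(\sigma+\tilde\sigma)-\chi_i(\sigma)-\chi_i(\tilde\sigma)|\le C_0a|\sigma\tilde\sigma|$$
for strengths of size $O(a)$, and the left side vanishes when both strengths are nonnegative. Add the elementary strengths in an order that keeps their partial sums $O(a)$. Only products of approaching pairs are needed to bound the errors, and (c) follows.

(d) Operation 1 changes the total jump by $O(\varepsilon)$. Its $i$-th component is $\sigma_i+\beta_j$, which gives the second inequality in (A.1). The left states of the two waves change by at most $C_0(\Delta+|\sigma_2'-\sigma_2|+|\beta_2'-\beta_2|)$. The cubic form of $\chi_j$ then gives
$$|\beta_j'-\beta_j|\le|\mathfrak d_j|+C_0a^2\big(|\beta_1'-\beta_1|+|\beta_2'-\beta_2|+\varepsilon\big),$$
and the first inequality follows by absorption.

Together with (a), these inequalities bound $\sigma_i'$ by $\sigma_i+C_0(a^4+\Delta)|\sigma_i|$ plus the quantity (A.2). The first two terms are at most $2\max\{\sigma_i,0\}$, and (b) completes the proof. ∎

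### A.3. Bound on the total variation

The mass *created* at $t_n$, for $n\ge1$, is $\sum|\sigma_i'-\sigma_i|$ plus the mass emitted at the ends. Let $B_n$ be $V_0$ plus all the mass created up to $t_n$. Let $X_n$ be the mass that leaves during step $n$. Up to the end of step $n$, the quantities $V_n$, $\sum X_l$ and the total cancelled mass are at most $B_n$.

**Lemma A.2.** *If the amplitude stays below a threshold depending on $M$ and $T$, then $B_n\le C$ and $\sum_nI_n\le C$.*

*Proof.* Consider the sum of $|\sigma\sigma'|$ over all approaching pairs at $t_n+$. At the end of the step, replace each front by one of its net strength. This lowers the sum by at least $I_n$. Creating mass $b$ raises it by at most $bB_{n+1}$, and dividing a fan leaves it unchanged. Hence
$$\sum_{l\le n}I_l\le B_n^2.$$
By Lemma A.1, the mass created in the interior at $t_{n+1}$ is at most $C_0(\Delta V_n+\Delta+aI_n)$.

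The boundary conditions hold at $t_n+$. The mass emitted at $t_{n+1}$ is therefore at most $C_0(X_n+\Delta+|U_{n+1}-U_n|)$. By monotonicity of $\tau_\omega$, the sum of $|U_{l+1}-U_l|$ is at most $m_0TV(u^\Delta)$.

During step $l$, the function $u^\Delta$ varies by at most $C_0(X_l+\Delta V_l+\Delta)$, plus $C_0a$ times the mass emitted at $x=1$. The last factor is small because $\partial_{w_2}Z_1=O(a)$, so that term can be absorbed. The total emitted mass is thus at most
$$C+C_0\sum_l(X_l+\Delta V_l).\tag{A.3}$$

Weight the masses of $1$-fronts by $e^{Lx}$ and those of $2$-fronts by $e^{L(1-x)}$. Choose $e^L\ge C_0+1$, with $C_0$ as in (A.3). Fronts enter with weight $1$ and leave with weight $e^L$, and their weights grow by a factor $1+O(\Delta)$ per step. The weighted mass $\tilde V_n$ therefore satisfies
$$\tilde V_{n+1}+\sum_{l\le n}X_l\le C+C\sum_{l\le n}\Delta\tilde V_l+CaB_n^2.$$
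Gronwall's inequality and the preceding bounds give $B_{n+1}\le C_2(1+aB_n^2)$, with $C_2\ge B_0$ depending on $M$ and $T$. If $4aC_2^2\le1$, induction yields $B_n\le2C_2$. ∎

The mass of the fronts that have still to reach a given vertical line increases only by creation. The total mass crossing the line is therefore at most $C$. This proves part 1 of Proposition 5.1 for as long as the amplitude stays small. The same argument bounds the total mass of the $j$-fronts that meet a curve moving in the direction of family $i$.

### A.4. Characteristics

During a step, the $i$-fronts divide the strip into *channels*. A backward $i$-characteristic moves in its channel with speed $\lambda_i(w^\Delta,\underline x)$. If this would take it out of the channel, it follows the bounding front instead. Its state is always the one on the channel side.

Suppose the curve arrives at an interior point $(x,t_n)$. If $i$-fronts issue from this point and the curve lies to the right of all of them, it continues from $(x+,t_n-)$. Otherwise it continues from $(x-,t_n-)$.

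The curve stops on reaching the inflow end, at its *foot*. The value of $w_i$ there lies between the boundary values just before and just after that instant, up to $O(\Delta)$ from operation 1. These curves are polygonal and keep their order. By Lemmas A.1(b) and A.2, each such curve $X$ satisfies
$$\int|\dot X-\lambda_i(w^\Delta,X)|\,dt\le C\Delta.\tag{A.4}$$

**Lemma A.3.** *For an arc of an $i$-characteristic, let $e$ be the increment of $w_i^\Delta$ minus $\int s_i\,dt$. Then*
$$|e|\le Ca^2+C\Delta.$$
*For $N$ characteristics traced to their feet from ordered points of a vertical line,*
$$\sum_l|e_{l+1}-e_l|\le Ca+CN\Delta.$$
*The two sides of a front may count as distinct points.*

*Proof.* Along the curve, $w_i$ changes in three ways. It changes by the lateral jumps of the $j$-fronts crossed, and by $\Delta s_i$ at each $t_n$. It also changes by a partial sum $f_n$ of the strengths of an interior fan, when the curve lies inside that fan at $t_n+$.

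The $j$-fronts met have total mass at most $C$, so their lateral jumps and defects total at most $Ca^2$. By (A.2), $\sum f_n\le Ca^2+C\Delta$. In particular, $w^\Delta$ has variation at most $C$ along the curve, and $\sum\Delta s_i=\int s_i\,dt+O(\Delta)$. This proves the first bound.

For the second bound, a front that crosses several curves must be counted only once. If $i=1$, let $\Pi(x,t)$ be the sum of the lateral jumps of the $2$-fronts to the right of $x$. If $i=2$, let it be minus the corresponding sum for the $1$-fronts to the left of $x$. During a step, $w_i+\Pi$ is constant in each channel.

Put $\Pi_n=\Pi(\cdot,t_n+)-\Pi(\cdot,t_n-)$. By (A.1), Lemma A.1(c) and Lemma A.2,
$$\sum_n\big(\sup|\Pi_n|+TV(\Pi_n)\big)\le Ca.$$
The variation of $\Pi$ on each vertical line is then at most $Ca$ as well. For the $l$-th curve $X_l$,
$$e_l=\Pi(\text{foot})-\Pi(\text{end})+\sum_n\Pi_n(X_l(t_n)\pm)+\sum_nf_{n,l}+O(\Delta).$$
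The curves are ordered, and those present at time $t_n$ have consecutive indices. The first three terms therefore have variation at most $Ca$ with respect to $l$.

Within one fan, $f_{n,l}$ is monotone in $l$. The variation of the fourth term is thus at most twice the sum of (A.2) over the distinct fans visited. The terms $a^2\mathfrak c_i+|\mathfrak d_j|$ total at most $Ca$ over all fans. The remaining terms total at most $C\Delta$ along each curve. ∎

### A.5. Bound on the amplitude and convergence

Let $\mathsf A$ bound $|w^\Delta|$ on $[t-1,t]\cap[0,T]$, and also the data if $t<1$. Let $\mathsf A'$ be the supremum of $|w^\Delta|$ on $[t,t+t_*]$, with $t_*$ small. Put
$$\mathsf B=\mathsf A+C_0t_*\mathsf A'+Ca^2+C\Delta.$$
By Lemma A.3, $|w_i^\Delta|\le\mathsf B$ wherever the backward characteristic reaches time $t$. This covers every point at distance more than $C_0t_*$ from the inflow end.

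The outgoing traces, the $L^1$ norm and $u^\Delta$ are therefore at most $C_0\mathsf B$. The same holds for the incoming traces: they satisfy the boundary conditions at each $t_n+$ and change only by lateral jumps within a step. A second use of Lemma A.3 gives $\mathsf A'\le C_0\mathsf B$. Choosing $t_*$ small, independently of $M$ and $T$, we obtain
$$\mathsf A'\le C_0\mathsf A+Ca^2+C\Delta.\tag{A.5}$$

Zero data give the zero solution, so let $a_0>0$. Take $a$ to be a large multiple of $a_0$, depending on $T$. For small $a_0$ and $\Delta$, iterating (A.5) improves the bound $|w^\Delta|\le a$ by a large factor. A single operation of the scheme increases the largest value reached so far by at most a fixed factor. By induction, the scheme is defined up to time $T$. Letting $\Delta\to0$ in (A.5), with $a$ close to the amplitude on the interval concerned, and absorbing $Ca^2$, proves (5.4).

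The mass bounds make $w^\Delta$ Lipschitz in $t$ with values in $L^1_x$, up to $O(\Delta)$, and Lipschitz in $x$ with values in $L^1_t$. Helly's theorem gives a subsequence that converges as stated in Proposition 5.1.

It remains to identify the limit. The distribution $z^\Delta_t+F(z^\Delta,x)_x-g(z^\Delta,x)$ equals
$$\sum_{\rm fronts}\big([F]-\dot x[z]\big)\delta_{\rm front}+\sum_n\big(\Delta Z_ws+O(\Delta^2)\big)\delta_{t=t_n}-Z_ws.\tag{A.6}$$
A front contributes at most $C_0(|\mathfrak d|+\Delta m)$ per unit time, plus $C_0\sigma^3$ if it is a rarefaction. By Lemmas A.1 and A.2, the first sum has total mass $O(\Delta)$. The other two terms are a Riemann sum in time and its integral. They cancel up to $O(\Delta)$ when tested with a Lipschitz function on a region whose horizontal sections are intervals with Lipschitz endpoints. Hence $z$ solves (2.1).

Near the origin there is a strictly convex entropy depending smoothly on $x$. It is obtained by solving the linear entropy equation with Goursat data $w_1^2$ and $w_2^2$ on the axes; see [9, Ch. 12]. Its production at a front is bounded above by the same errors as in (A.6). In the limit, the entropy production is therefore bounded above by a multiple of Lebesgue measure. For small jumps this implies the Lax inequalities [9, Section 8.5].

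The boundary conditions hold up to $O(\Delta)$ in $L^1$, because they are exact at each $t_n+$ and the traces have bounded variation. Finally, a subsequence of $u^\Delta$ converges everywhere to a function of bounded variation that agrees with $u$ outside a countable set. Thus $Su^\Delta\to Su$ almost everywhere, and the limit satisfies (2.3)–(2.5). ∎

## Appendix B. Technical results

We prove Proposition 5.2. The time $T_1$ is taken large enough that all the characteristics below have their feet after $t_0+1$.

By Proposition 5.1, the expression (5.3), evaluated on $w^\Delta$, has size at most $Ca^2$ and variation at most $Ca$ on each vertical line. We use the word *quadratic* for any expression with these two bounds. The integral with respect to $x$ of a quadratic expression along a characteristic is at most $Ca^2$. Its variation across an ordered family of characteristics is at most $Ca$, by Fubini's theorem.

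**Proof of (i).** Test (A.6) with the $i$-th row of $K(X(t),\xi)$ on the region $0<\xi<X(t)$, where $X$ is an $i$-characteristic. Take traces on the channel side of $X$. The calculation leading to (5.2) shows that the increment of $p_i^\Delta$ along $X$ is
$$\int\big[(Hz^\Delta+R)_i+(\dot X-\Lambda_i)\partial_xp_i^\Delta\big]dt+O(\Delta).$$
Let $E(x,t)$ be the increment of $\gamma_i^\Delta$ from the foot to $(x,t)$. By (A.4),
$$E=e+\int\frac{Q_i}{|\lambda_i|}\,|dy|+O(\Delta).$$
Lemma A.3 now gives, for $N$ ordered points on a vertical line,
$$|E|\le Ca^2+C\Delta,\qquad\sum_l|E(x,t_{l+1})-E(x,t_l)|\le Ca+CN\Delta.\tag{B.1}$$
The feet are ordered, and the foot of $(x,t)$ is at time $t-\phi_i(x)+O(a)$, with a constant $C_0$. Both assertions of (i) follow.

**Proof of (ii).** The boundary conditions hold exactly at $\underline t+$. Afterwards, the incoming component changes only by the lateral jumps of the fronts that leave. These changes are negligible by Lemmas A.1(a) and A.2. The nonlinear parts of $\tilde G_0$, $\tilde G_1$ and $Z$ are negligible too, and $S$ preserves negligibility. Since $p=0$ at $x=0$, the first relation follows.

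At $x=1$, substitute $w^\Delta=\gamma^\Delta+p^\Delta$. Apart from the terms stated in (ii) and negligible ones, there remains
$$(S-I)\Big(k_0p_1(1,\cdot)+\int_0^1k\cdot z\,dx\Big).$$
The function in parentheses has Lipschitz constant $C_0a$. This term therefore has size at most $Cah\le Ca^2$ and variation at most $Ca$.

**Proof of (iii).** Write the characteristic that leaves the domain at time $t$ as $y\mapsto(y,\Theta(y,t))$. Let $\theta(t)$ be the time of its foot. Expand
$$\frac1{|\lambda_i|}=\frac1{\epsilon_i}+n_iw_i+n_jz_j+\text{quadratic},\qquad n_i=-\frac{\kappa_i\operatorname{sgn}\Lambda_i}{\epsilon_i^2},$$
and set $\alpha=-\int_0^1n_i\,dy$. Genuine nonlinearity gives $\alpha\neq0$. Along the curve,
$$w_i^\Delta=\gamma^\Delta_{i,\rm out}(t)-E_{\rm out}(t)+E(y,\Theta)+p_i^\Delta(y,\Theta).$$
By (A.4), $t-\theta(t)=\int_0^1dy/|\lambda_i|+O(\Delta)$. Hence
$$\theta(t)=t-\int_0^1\frac{dy}{\epsilon_i}+\alpha\gamma^\Delta_{i,\rm out}(t)-\mathcal R(t),\tag{B.2}$$
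where
$$\mathcal R(t)=\int_0^1\Big[n_i\big(E-E_{\rm out}(t)\big)+\text{quadratic}+n_ip_i^\Delta+n_jz_j^\Delta\Big]dy+O(\Delta).$$
We claim that
$$\operatorname{Var}\mathcal R\le Ca,\qquad|\mathcal R(t')-\mathcal R(t)|\le Ca^2+o(1)\quad\text{for }|t'-t|\le a.\tag{B.3}$$

The first two terms of $\mathcal R$ are negligible, by (B.1). For the third, use that $p$ has Lipschitz constant $C_0a$ and that $\Theta(y,\cdot)$ is nondecreasing, with increments $O(a)$ over intervals of length $a$.

The fourth term is linear in the other family, and here we use the conservation form. Let $\varphi=n_j/(1-\Lambda_j/\Lambda_i)$. By (A.6), the equation
$$(\varphi z_j)_t+(\varphi F_j)_x=\varphi g_j+\varphi'F_j$$
holds for $z^\Delta$, up to $O(\Delta)$, after integration over the region between two characteristics. Along either characteristic, (A.4) gives
$$\int\varphi\,(z_j^\Delta\,dx-F_j\,dt)=\int\big(n_jz_j^\Delta+\text{quadratic}\big)dx+O(\Delta).$$
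By Green's formula, the two values of this integral differ by at most $O(\Delta)$ plus $C_0a$ times the sum of the area of the region and the lengths of its vertical sides. For consecutive characteristics these regions are disjoint, so the bounds add up to $Ca+CN\Delta$. If $|t'-t|\le a$, the area and the lengths are $O(a)$. This proves (B.3).

The function $\theta$ is nondecreasing, so (B.2) and (B.3) give (5.6). Its increment over $J$ is at most $|J|+C_0a$. Therefore
$$|\alpha|\operatorname{Var}_J\gamma^\Delta_{i,\rm out}\le2|J|+Ca,$$
which is (5.5). ∎

## References

[1] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] J. Auriol, U. J. F. Aarsnes, P. Martin and F. Di Meglio, *Delay-robust control design for two heterodirectional linear coupled hyperbolic PDEs*, IEEE Trans. Automat. Control, 63 (2018), pp. 3551–3557.

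[3] G. Bastin, J.-M. Coron and A. Hayat, *Diffusion and robustness of boundary feedback stabilization of hyperbolic systems*, Math. Control Signals Systems, 35 (2023), pp. 159–185.

[4] G. Bastin, J.-M. Coron and A. Hayat, *Global boundary stabilization of 1d systems of scalar conservation laws*, arXiv:2604.05054, 2026.

[5] A. Bressan, *Hyperbolic Systems of Conservation Laws*, Oxford University Press, 2000.

[6] G. M. Coclite, N. De Nitti, M. Garavello and F. Marcellini, *Feedback stabilization for entropy solutions of a 2×2 hyperbolic system of conservation laws at a junction*, arXiv:2407.21137, 2024.

[7] J.-M. Coron, S. Ervedoza, S. S. Ghoshal, O. Glass and V. Perrollaz, *Dissipative boundary conditions for 2×2 hyperbolic systems of conservation laws for entropy solutions in BV*, J. Differential Equations, 262 (2017), pp. 1–30.

[8] J.-M. Coron, R. Vazquez, M. Krstic and G. Bastin, *Local exponential $H^2$ stabilization of a 2×2 quasilinear hyperbolic system using backstepping*, SIAM J. Control Optim., 51 (2013), pp. 2005–2035; arXiv:1208.6475.

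[9] C. M. Dafermos, *Hyperbolic Conservation Laws in Continuum Physics*, 4th ed., Springer, 2016.

[10] R. Datko, J. Lagnese and M. P. Polis, *An example on the effect of time delays in boundary feedback stabilization of wave equations*, SIAM J. Control Optim., 24 (1986), pp. 152–156.

[11] R. J. DiPerna, *Global existence of solutions to nonlinear hyperbolic systems of conservation laws*, J. Differential Equations, 20 (1976), pp. 187–212.

[12] R. J. DiPerna and A. Majda, *The validity of nonlinear geometric optics for weak solutions of conservation laws*, Comm. Math. Phys., 98 (1985), pp. 313–347.

[13] J. Glimm, *Solutions in the large for nonlinear hyperbolic systems of equations*, Comm. Pure Appl. Math., 18 (1965), pp. 697–715.

[14] J. Glimm and P. D. Lax, *Decay of solutions of systems of nonlinear hyperbolic conservation laws*, Mem. Amer. Math. Soc., 101 (1970).

[15] P. Goatin and L. Gosse, *Decay of positive waves for n×n hyperbolic systems of balance laws*, Proc. Amer. Math. Soc., 132 (2004), pp. 1627–1637.

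[16] L. Hu, R. Vazquez, F. Di Meglio and M. Krstic, *Boundary exponential stabilization of 1-dimensional inhomogeneous quasi-linear hyperbolic systems*, SIAM J. Control Optim., 57 (2019), pp. 963–998.

[17] I. Karafyllis and M. Krstic, *Sampled-data boundary feedback control of 1-D hyperbolic PDEs with non-local terms*, arXiv:1702.08661, 2017.

[18] S. N. Kruzhkov, *First order quasilinear equations in several independent variables*, Math. USSR Sb., 10 (1970), pp. 217–243.

[19] R. J. LeVeque, *A large time step generalization of Godunov's method for systems of conservation laws*, SIAM J. Numer. Anal., 22 (1985), pp. 1051–1073.

[20] H. Logemann, R. Rebarber and G. Weiss, *Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop*, SIAM J. Control Optim., 34 (1996), pp. 572–600.

[21] W. Michiels, F. Bribiesca-Argomedo and J. Auriol, *On hyperbolic PDEs, filtered feedback control laws, and fractal-like stability crossing curves*, arXiv:2603.20877, 2026.

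[22] M. P. Mortell and B. R. Seymour, *The evolution of a self-sustained oscillation in a nonlinear continuous system*, J. Appl. Mech., 40 (1973), pp. 53–60.

[23] O. A. Oleinik, *Discontinuous solutions of non-linear differential equations*, Uspekhi Mat. Nauk, 12 (1957), pp. 3–73.

[24] T. Strecker, O. M. Aamo and M. Cantoni, *Boundary feedback control of 2×2 quasilinear hyperbolic systems: predictive synthesis and robustness analysis*, arXiv:2104.04581, 2021.
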